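# Cube-Root Bayes Regret in Robust Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust contextual linear bandit, each of $K$ arms adds its own Gaussian effect, of variance $\sigma_0^2$, to a shared $d$-dimensional linear model. Zhu and Kveton (2022) bounded the $n$-round Bayes regret in this model by $\tilde O(\sqrt{(d+K)n})$, and later refinements also grow as $\sqrt n$. We show that for every context sequence fixed in advance, their algorithms have Bayes regret
$$\tilde O\Big(\min\big\{\sqrt{dn}+\sigma_0 n,\ (d+K)^{2/3}(n/\sigma_0)^{1/3}\big\}\Big).$$
We prove a matching lower bound for all policies when the arm effects are small relative to the linear term. We also show that $\sqrt n$ is unavoidable when the contexts can react to the history. Finally, we determine the worst-case regret of linear Thompson sampling at long horizons up to a constant factor. For $d\ge2$, it grows as $n^{1/3}(\log\log n)^{2/3}$.

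## 1 Introduction

In a *contextual bandit* (Li et al., 2010; Lattimore and Szepesvári, 2020), an agent repeatedly sees the features of $K$ arms, pulls one arm, and observes a noisy reward. A linear model lets the arms share information, but the features rarely explain everything about an arm. The *robust contextual linear bandit* of Zhu and Kveton (2022) therefore gives each arm a random offset with variance $\sigma_0^2$.

Zhu and Kveton analyze this model as a linear bandit with $d+K$ parameters and obtain $\tilde O(\sqrt{(d+K)n})$ Bayes regret. They describe the dependence on $n$ as optimal, and leave open a bound that reduces to $\sqrt{dn}$ as $\sigma_0\to0$. In their analysis, the offsets are only a cost.

The offsets also have a benefit, because they break ties. For any contexts chosen in advance, only about $n\varepsilon/\sigma_0$ rounds have two best arms within $\varepsilon$ of each other. Mistakes smaller than $\varepsilon$ therefore cost about $n\varepsilon^2/\sigma_0$ in total. Larger mistakes are informative and cost about $(d+K)/\varepsilon$. Balancing the two gives $n^{1/3}$.

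An example shows why this rate cannot be improved. Suppose that an item in a recommender system slowly comes into season and eventually overtakes the best item. Before that moment, every observation of the item is costly. So the agent must either pay to locate the crossing or switch at the wrong time.

Our contributions are as follows. First, we prove a finite-time $\tilde O(n^{1/3})$ bound for both algorithms of Zhu and Kveton and for linear Thompson sampling (Theorem 1). It needs no assumption on the gaps, diversity, or distribution of the contexts. Second, we prove lower bounds for all policies that match it in $n$, $d$, $K$, and $\sigma_0$ up to logarithmic factors (Theorem 2). Third, we find the exact order of the worst-case regret of linear Thompson sampling (Theorem 3). There, the usual complexity $(d+K)\log n$ is replaced by $d\log\log n$.

## 2 Related Work

Our model and two of our algorithms are those of Zhu and Kveton (2022). The model is a Gaussian process bandit, so the analyses of Srinivas et al. (2010) and Russo and Van Roy (2014) apply to it. Takeno et al. (2024) sharpened the Thompson sampling bound to $O(\sqrt{n\gamma_n\log K})$, where $\gamma_n$ is the maximum information gain. The information gain of a sum of kernels can be split between the summands (Krause and Ong, 2011). Hence the square-root entries of Theorem 1 are essentially known, and we include them to give the complete rate. Zhu et al. (2026) showed that the prior scale enters the regret of linear Thompson sampling additively. Aouali et al. (2023) and Das and Sinha (2024) studied other models with shared and arm-specific parameters. All of these bounds grow at least as $\sqrt n$.

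Faster Bayes rates are known for a fixed action set. Lai (1987) obtained $\log^2 n$ asymptotics. Atsidakou et al. (2023), whose approach is the closest to ours, obtained finite-time bounds by integrating a gap-dependent bound over the prior. Their linear bandit bound depends on the minimum gap. With changing contexts, the minimum gap over all rounds can be $O(1/n)$ with constant probability, and a bound of that form is then no better than $\sqrt n$. Theorem 2 shows that logarithmic regret is impossible in our setting. Fast rates are also known for i.i.d. contexts under a margin condition (Goldenshluger and Zeevi, 2013). As in that literature, we split the regret at a gap threshold. Our margin condition follows from the prior, by an inequality related to the anti-concentration of Gaussian maxima (Chernozhukov et al., 2015).

We borrow several other ideas. Comparing independent and correlated maxima is a correlation-gap argument (Agrawal et al., 2010). Contexts of growing length appear in the frequentist lower bound of Li et al. (2019). The proof of Theorem 3 opens centers at random, as in Meyerson (2001), and uses doubly exponential scales, as in Kleinberg and Leighton (2003).

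## 3 Robust Contextual Linear Bandits

We write $[n]=\{1,\dots,n\}$ and $\|u\|_M^2=u^\top Mu$. The standard basis vectors are $e_i$, and $\oplus$ denotes concatenation. The symbols $c$ and $C$ are positive universal constants that may change from line to line.

There are $K\ge2$ arms. In round $t\in[n]$, the agent sees contexts $x_{i,t}\in\mathbb R^d$ with $\|x_{i,t}\|\le L$. The mean reward of arm $i$ is
$$\mu_{i,t}=x_{i,t}^\top\theta+v_i,\qquad \theta\sim\mathcal N(0,\lambda^{-1}I_d),\qquad v_i\sim\mathcal N(0,\sigma_0^2),$$
where $\theta,v_1,\dots,v_K$ are independent. The agent pulls arm $I_t$ and observes $\mu_{I_t,t}$ plus independent $\mathcal N(0,\sigma^2)$ noise. It knows $\lambda,\sigma_0,\sigma>0$. Let $H_t$ be the history before round $t$ and $I_t^*=\arg\max_i\mu_{i,t}$. The *Bayes regret* is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_t,\qquad \Delta_t=\mu_{I_t^*,t}-\mu_{I_t,t}.$$
Our bounds are stated in terms of
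$$s=L/\sqrt\lambda,\qquad \sigma_{\max}^2=\sigma_0^2+s^2,\qquad \kappa=2\sqrt{\log K}/\sigma_0.$$

### 3.1 Discussion

Zhu and Kveton do not specify how the contexts are generated, and the optimal rate depends on this. We call the contexts *oblivious* if they form an arbitrary deterministic sequence, revealed one round at a time. By conditioning, upper bounds for this case cover any random sequence that is independent of the parameters, the noise, and the agent's randomization. We call the contexts *adaptive* if those of round $t$ may be functions of $H_t$. We treat both cases.

## 4 Estimation

Let $\gamma=(\sqrt\lambda\,\theta)\oplus(v_i/\sigma_0)_{i\in[K]}$ and $z_{i,t}=(x_{i,t}/\sqrt\lambda)\oplus\sigma_0e_i$. Then $\gamma\sim\mathcal N(0,I_{d+K})$, $\mu_{i,t}=z_{i,t}^\top\gamma$, and $\|z_{i,t}\|\le\sigma_{\max}$. Write $z_t=z_{I_t,t}$. Under any policy, the posterior of $\gamma$ given $H_t$ is $\mathcal N(\hat\gamma_t,\Sigma_t)$, where
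$$\Sigma_t=V_t^{-1},\qquad V_t=I+\sigma^{-2}\sum_{t'<t}z_{t'}z_{t'}^\top.$$
Put $\hat\mu_{i,t}=z_{i,t}^\top\hat\gamma_t$, $\tau_{i,t}=\|z_{i,t}\|_{\Sigma_t}$, and $\tau_t=\tau_{I_t,t}$. Hadamard's inequality, followed by Jensen's inequality on the first $d$ and the last $K$ diagonal entries, gives
$$\log\det V_{n+1}\le\Gamma:=d\log\Big(1+\frac{s^2n}{\sigma^2d}\Big)+K\log\Big(1+\frac{\sigma_0^2n}{\sigma^2K}\Big).$$
We have $\sum_t\log(1+\tau_t^2/\sigma^2)=\log\det V_{n+1}$, and $x/\log(1+x)$ is increasing. So on every run,
$$\sum_{t=1}^n\tau_t^2\le\mathcal V:=\frac{\sigma_{\max}^2\,\Gamma}{\log(1+\sigma_{\max}^2/\sigma^2)}.\tag{1}$$

## 5 Algorithms

Fix $\delta\in(0,1)$ and let $\alpha=\sqrt{2\log(1/\delta)}$. Each algorithm pulls $I_t=\arg\max_iU_{i,t}$, with the following scores.

- **RoLinUCB** uses $U_{i,t}=\hat\mu_{i,t}+\alpha\tau_{i,t}$. Zhu and Kveton take $\delta=1/n$.
- **RoLinTS** draws $U_{i,t}\sim\mathcal N(\hat\mu_{i,t},\tau_{i,t}^2)$ independently over the arms.
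- **LinTS** draws $\tilde\gamma_t\sim\mathcal N(\hat\gamma_t,\Sigma_t)$ and uses $U_{i,t}=z_{i,t}^\top\tilde\gamma_t$.

The pseudo-code of Zhu and Kveton samples each arm separately, while their proof uses a joint sample, so we analyze both. LinTS can first draw $\theta$ and then the $v_i$, which are independent given $\theta$ and $H_t$. It therefore keeps their $O(d^2(d+K))$ cost per round.

## 6 Regret Analysis

Our first result holds for all values of the parameters.

**Theorem 1.** *Let the contexts be oblivious, $\delta\in(0,1)$, and $B=2\mathcal V\log(1/\delta)$. Then RoLinUCB, RoLinTS, and LinTS satisfy*
$$R(n)\le\min\Big\{5\sqrt{nB},\ 14(\kappa n)^{1/3}B^{2/3}\Big\}+8\sigma_{\max}Kn\delta.\tag{2}$$
*LinTS also satisfies*
$$R(n)\le C\min\Big\{\sqrt{n\mathcal V\log K},\ (\kappa n)^{1/3}(\mathcal V\log K)^{2/3}\Big\}.\tag{3}$$
*For adaptive contexts, both bounds hold with the first entry of the minimum.*

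The next result applies to all policies, including those that know how the contexts are chosen.

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds whenever $C_0\sigma_0\sqrt{\log K}\le s\le\sigma$ and $n\ge d\sigma^2/s^2$.*

*(a) For some oblivious contexts, every policy has*
$$R(n)\ge c\min\Big\{\sigma\sqrt{dn}+\sigma_0n,\ \big(\sigma^2(d+K)\big)^{2/3}(n/\sigma_0)^{1/3}\Big\}.$$

*(b) For some adaptive contexts, every policy has*
$$R(n)\ge c\min\Big\{\sigma\sqrt{dn}+\sigma_0n,\ \sigma\sqrt{(d+K)n}\Big\}.$$

The last result removes all logarithmic slack for LinTS at long horizons.

**Theorem 3.** *Fix $d,K,\sigma,\sigma_0,s$, and let*
$$\Upsilon(n)=(\sigma^2d\log\log n)^{2/3}(\kappa n)^{1/3}.$$
*The following holds for all $n$ above a threshold that depends only on these parameters.*

*(a) For all oblivious contexts, LinTS has $R(n)\le C\,\Upsilon(n)$.*

*(b) Let $d\ge2$ and $s\ge C_0\sigma_0$. For some oblivious contexts, $R(n)\ge c\,\Upsilon(n)$ holds for LinTS, for RoLinTS, and for RoLinUCB with $\delta\in\{1/n,1/(Kn)\}$.*

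We prove Theorem 1 in Section 6.2, the lower bounds in Appendix A, and Theorem 3(a) in Appendix B.

### 6.1 Discussion

By concavity, $\Gamma\le(d+K)\log\big(1+\sigma_{\max}^2n/(\sigma^2(d+K))\big)$. So with $\delta=1/n$, bound (2) never exceeds Theorem 1 of Zhu and Kveton by more than a constant factor. Likewise, (3) contains the bound that follows from Takeno et al. (2024). In both cases, the second entry lowers the exponent of $n$ from $1/2$ to $1/3$.

Under the conditions of Theorem 2, we have $\mathcal V=\tilde O(\min\{\sigma^2d+\sigma_0^2n,\ \sigma^2(d+K)\})$. Hence all three algorithms, with $\delta=1/(Kn)$, are optimal in the worst case over contexts up to logarithmic factors. For $\sigma=1$, the optimal rates are as follows.

| Regime | Oblivious contexts | Adaptive contexts |
|---|---|---|
| $n\sigma_0^2\le d$ | $\sqrt{dn}$ | $\sqrt{dn}$ |
| $d\le n\sigma_0^2\le d+K$ | $\sigma_0n$ | $\sigma_0n$ |
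| $n\sigma_0^2\ge d+K$ | $(d+K)^{2/3}(n/\sigma_0)^{1/3}$ | $\sqrt{(d+K)n}$ |

The first row is the behavior that Zhu and Kveton anticipated as $\sigma_0\to0$, and the table shows where it ends. The last row shows that the faster rate requires oblivious contexts.

The conditions on $s$ and $\sigma_0$ do not affect the order in $n$ for oblivious contexts. For any fixed $s,\sigma_0>0$, the worst-case regret of every policy is $\Omega(n^{1/3})$, and that of LinTS is $\Theta(n^{1/3}(\log\log n)^{2/3})$ when $d\ge2$ (Appendix A.4).

### 6.2 Proof of Theorem 1

Let $\mathrm{gap}_t$ be the difference between the two largest means in round $t$. Let $\nu(y)$ be the maximum over $t$ of the expected number of suboptimal arms whose mean is within $y$ of the best.

**Lemma 1.** *For oblivious contexts and $y>0$,*
$$\mathbb P(\mathrm{gap}_t\le y)\le\kappa y,\qquad \nu(y)\le\min\{K\kappa y,\ \kappa y+K^4y^2/\sigma_0^2\}.$$

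*Proof.* Condition on $\theta$, and put $g_i=v_i/\sigma_0$ and $h=y/\sigma_0$. The set of $g$ on which arm $i$ wins by more than $y$ is the translate by $he_i$ of the set on which it wins. A Gaussian change of variables gives
$$\mathbb P(\mathrm{gap}_t>y)=\mathbb E\,e^{-hg_{I_t^*}-h^2/2}\ge1-h\,\mathbb E\max_ig_i-h^2/2\ge1-h\sqrt{2\log K}-h^2/2.$$
For the first claim, we may assume $\kappa y\le1$. Then $h/2<0.31<(2-\sqrt2)\sqrt{\log K}$, and the claim follows. It implies $\nu(y)\le K\kappa y$.

For distinct arms $i,j,k$, condition on $\theta$ and $v_i$, and bound the densities of $v_j$ and $v_k$. This gives
$$\mathbb P\big(|\mu_{j,t}-\mu_{i,t}|\le y,\ |\mu_{k,t}-\mu_{i,t}|\le y'\big)\le yy'/\sigma_0^2.\tag{4}$$
So two or more suboptimal arms are within $y$ of the best with probability at most $K^3y^2/\sigma_0^2$. This proves the remaining bound. ∎

**Lemma 2.** *For all three algorithms, adaptive contexts, and $y\ge0$,*
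$$\mathbb E(\Delta_t-4y)_+\le5\,\mathbb E(\alpha\tau_t-y)_++4\sigma_{\max}K\delta,\qquad \mathbb E\Delta_t^2\le C\big(\alpha^2\,\mathbb E\tau_t^2+\sigma_{\max}^2K\delta\big).$$

*Proof.* Condition on $H_t$ and drop the index $t$. Let $\xi=\max_i(|\mu_i-\hat\mu_i|-\alpha\tau_i)_+$. A standard normal $g$ satisfies $\mathbb E(|g|-\alpha)_+^p\le\delta\,\mathbb E|g|^p$ for $p=1,2$. Hence $\mathbb E\xi\le0.8\,\sigma_{\max}K\delta$ and $\mathbb E\xi^2\le\sigma_{\max}^2K\delta$. For RoLinUCB, $\Delta\le2\alpha\tau_I+2\xi$, and both claims follow.

For the sampling algorithms, define $\tilde\xi$ in the same way with $U_i$ in place of $\mu_i$. It obeys the same moment bounds. Let $j=\arg\max_i\hat\mu_i$ and $Y=U_I-\hat\mu_j$. Then $Y\le U_I-\hat\mu_I\le\alpha\tau_I+\tilde\xi$. Since $U_j\le U_I$,
$$\Delta\le(\mu_{I^*}-\hat\mu_j)+(\hat\mu_j-U_j)+(U_I-\mu_I).$$
The third term is at most $2\alpha\tau_I+\xi+\tilde\xi$. The second has the same law as $U_j-\hat\mu_j$, which is at most $Y$.

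The first term satisfies $\mathbb P(\mu_{I^*}-\hat\mu_j>x)\le2\,\mathbb P(Y>x)$ for all $x$. For LinTS, this holds because the two variables have the same law. For RoLinTS, put $p_i=\mathbb P(\mu_i-\hat\mu_j>x)$ and note that
$$\mathbb P(Y>x)=1-\prod_i(1-p_i)\ge\tfrac12\min\Big\{1,\sum_ip_i\Big\}\ge\tfrac12\,\mathbb P(\mu_{I^*}-\hat\mu_j>x).$$
Therefore $\mathbb E(\Delta-4y)_+\le3\,\mathbb E(Y-y)_++2\,\mathbb E(\alpha\tau_I-y)_++\mathbb E(\xi+\tilde\xi)$, which gives the first claim. Bounding the squared positive parts of the three terms in the same way gives the second. ∎

We now prove (2). Lemma 2 with $y=0$, the Cauchy–Schwarz inequality, and (1) give the first entry. For the second, let $y>0$ and note that
$$\Delta_t\le8y\,\mathbf 1\{\mathrm{gap}_t\le8y\}+2(\Delta_t-4y)_+,\qquad(\alpha\tau_t-y)_+\le\frac{\alpha^2\tau_t^2}{4y}.$$
Lemmas 1 and 2 then give $R(n)\le64\kappa ny^2+5B/(2y)+8\sigma_{\max}Kn\delta$. Taking $y=\frac14(B/(\kappa n))^{1/3}$ yields (2).

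For (3), we need a bound that avoids confidence intervals. Define
$$\omega_t=\|z_{I_t^*,t}-z_t\|_{\Sigma_t},\qquad N(a)=\sum_{t=1}^n\mathbb P(\omega_t>a).$$
Under LinTS, $I_t$ and $I_t^*$ are i.i.d. given $H_t$. So (1) gives $N(a)\le4\mathcal V/a^2$.

**Lemma 3.** *Let $\varepsilon>0$, $y_k=2^k\varepsilon$, and $\zeta_k>0$. For oblivious contexts, LinTS satisfies*
$$R(n)\le\kappa n\varepsilon^2+\sum_{k\ge0}2y_k\Big[N(y_k/\zeta_k)+2n\,\nu(2y_k)\,e^{-\zeta_k^2/8}\Big].$$

*Proof.* Fix $t$. Let $u=z_{I_t^*,t}-z_t$ and
$$\Delta'=u^\top(\gamma-\hat\gamma_t)+u^\top(\hat\gamma_t-\tilde\gamma_t).$$
Since $u^\top\tilde\gamma_t\le0$, we have $\Delta_t\le\Delta'$. By Lemma 1, $\mathbb E[\Delta_t\mathbf 1\{\Delta'\le\varepsilon\}]\le\kappa\varepsilon^2$.

Exchanging $\gamma$ and $\tilde\gamma_t$ preserves their joint law given $H_t$, preserves $\omega_t$, and exchanges the two terms of $\Delta'$. Thus
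$$\mathbb P(y<\Delta'\le2y,\ \omega_t\le y/\zeta)\le2\,\mathbb P\big(\Delta_t\le2y,\ \omega_t\le y/\zeta,\ u^\top(\hat\gamma_t-\tilde\gamma_t)>y/2\big).$$
Condition on $H_t$ and $\gamma$, and take a union bound over the suboptimal arms within $2y$ of the best. For each of them, the last event requires a centered Gaussian with standard deviation at most $y/\zeta$ to exceed $y/2$. So the right side is at most $2\nu(2y)e^{-\zeta^2/8}$. Summing over $(y,\zeta)=(y_k,\zeta_k)$ and over $t$ proves the lemma. ∎

Take $\zeta_k^2=8\log(8^kK)$ and use $\nu(y)\le K\kappa y$. Lemma 3 gives $R(n)\le17\kappa n\varepsilon^2+C\mathcal V\log K/\varepsilon$. Optimizing $\varepsilon$ gives the second entry of (3). The first entry follows by the argument of Takeno et al. (2024), which also works for adaptive contexts:
$$\mathbb E\Delta_t=\mathbb E[U_{I_t,t}-\hat\mu_{I_t,t}]\le\Big(\mathbb E\tau_t^2\cdot\mathbb E\max_i\frac{(U_{i,t}-\hat\mu_{i,t})^2}{\tau_{i,t}^2}\Big)^{1/2}\le C\sqrt{\mathbb E\tau_t^2\,\log K}.$$
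Summing over $t$ and applying Cauchy–Schwarz and (1) finishes the proof of Theorem 1.

## 7 Conclusions

Arm-specific random effects must be learned, but they also separate the arms. For contexts fixed in advance, this lowers the worst-case Bayes regret from $\sqrt n$ to $n^{1/3}$ up to logarithmic factors, with no change to the algorithms.

Three questions remain. First, the factor $(\log\log n)^{2/3}$ is necessary for the algorithms studied here, but we do not know whether another policy avoids it. Second, the threshold on $n$ in Theorem 3 is very large, so Theorem 1 is the relevant bound at practical horizons. Third, we have not determined the optimal dependence on all parameters outside the range of Theorem 2, such as when the arm effects dominate the linear term.

## A Lower Bounds

In both appendices, we rescale so that $\sigma=\lambda=1$, and we write $\ell=\log n$. Contexts then have norm at most $s$. Other new notation is local to each appendix. Rounds left over by a construction come last and have zero contexts.

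### A.1 Testing Along a Sweep

For a set $T$ of rounds, let $R_T(\gamma)$ be the expected regret in $T$ when the parameter is $\gamma$. Suppose that in these rounds the arms are split into nonempty *safe* and *risky* groups. Let $g_t$ be the best safe mean minus the best risky mean under $\gamma$.

**Lemma 4.** *Fix a policy, oblivious contexts, parameters $\gamma$ and $\gamma'$, and $\varepsilon>0$. Assume the following.*

1. *The sequence $(g_t)_{t\in T}$ is nonincreasing, and $W=\{t\in T:\varepsilon\le g_t\le2\varepsilon\}$ has at least $\varepsilon^{-2}/20$ elements.*
2. *In $T$, passing from $\gamma$ to $\gamma'$ leaves the safe means unchanged and raises each risky mean by an amount in $[3\varepsilon,18\varepsilon]$.*
3. *The quantity $D=\frac12\mathbb E_\gamma\sum_{t\le\max W,\ t\notin T}\big(z_t^\top(\gamma'-\gamma)\big)^2$ is at most $1$.*

*Then $R_T(\gamma)+R_T(\gamma')\ge c/\varepsilon$.*

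*Proof.* We may assume $R_T(\gamma)\le1/(162\varepsilon)$. Under $\gamma$, each risky pull in $T$ up to round $\max W$ costs at least $\varepsilon$. So the expected number of these pulls is at most $1/(162\varepsilon^2)$. By the chain rule, each adds at most $162\varepsilon^2$ to the KL divergence between the two laws of the interaction up to that round. The divergence is therefore at most $1+D\le2$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence for $t\in W$,
$$\mathbb P_\gamma(I_t\text{ is risky})+\mathbb P_{\gamma'}(I_t\text{ is safe})\ge e^{-2}/2.$$
Each of these events costs at least $\varepsilon$ under its parameter. Summing over $W$ proves the claim. ∎

We always apply the lemma for all $\gamma$ in an event $E$, with $\gamma'$ obtained by a fixed shift of one coordinate. That coordinate is bounded on $E$ by a universal constant, and so is the shift. The prior density at $\gamma'$ is then at least $c$ times that at $\gamma$. Integrating over $E$ gives
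$$\mathbb E\,R_T(\gamma)\ge c\,\mathbb P(E)/\varepsilon.\tag{5}$$

A *sweep* of length $m$ and scale $\beta$ is the sequence $\chi_q=\beta(6-5q/m)$, $q\in[m]$. Its resolution is $\varepsilon=(\beta/m)^{1/3}$. Suppose that $\varepsilon\le\min\{\beta,1/5\}$, $\vartheta\in[1,2]$, $\eta\in[0,\beta]$, and $G\in[3\beta,4\beta]$. Then
$$g_q=\chi_q\vartheta+\eta-G\tag{6}$$
falls from at least $2\beta$ at $q=0$ to at most $0$ at $q=m$, in equal steps of size between $5\varepsilon^3$ and $10\varepsilon^3$. At least $\lfloor\varepsilon^{-2}/10\rfloor\ge\varepsilon^{-2}/20$ of its terms lie in $[\varepsilon,2\varepsilon)$. So any sequence of the form (6) satisfies condition 1.

**Lemma 5.** *Let $G=\max_{i\le K/2}v_i-\max_{i>K/2}v_i$. There is $\beta_0\in[c/\kappa,C/\kappa]$ such that $\mathbb P(3\beta_0\le G\le4\beta_0)\ge c$.*

*Proof.* Choose $u\ge0$ with $\mathbb P(v_i/\sigma_0>u)=1/K$. Then $1+u\ge c\sqrt{\log K}$. With probability at least $2/(9e)$, exactly one $v_i/\sigma_0$ in each group exceeds $u$. Given this, the two overshoots are i.i.d., and each exceeds $h=4/(1+u)$ with probability at most $e^{-uh-h^2/2}\le e^{-2}$. By symmetry, $\mathbb P(0\le G\le C/\kappa)\ge c_1$ for a universal $c_1>0$.

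Lemma 1 with zero contexts gives $\mathbb P(|G|\le c_1/(2\kappa))\le c_1/2$. Finally, a bounded number of intervals $[3\beta,4\beta]$ cover $[c_1/(2\kappa),C/\kappa]$, and one of them has probability at least $c$. ∎

Note that $\beta_0\le C\sigma_0$. We take $C_0$ large enough that $7\max\{\beta_0,\sigma_0\}\le s$.

### A.2 Proof of Theorem 2(a)

**Shared parameter.** Use $d$ blocks of $m=\lfloor n/d\rfloor\ge1/(2s^2)$ rounds. The arms $i\le K/2$ are risky. The others are safe and have zero contexts. Let $G$ be as in Lemma 5 and let $T$ be block $j$. Only this block will involve $\theta_j$, so $D=0$.

If $m\beta_0^2\ge1$, use a sweep of scale $\beta_0$ and give the risky arms the context $-\chi_qe_j$ in the $q$-th round of the block. Take $E=\{\theta_j\in[1,2],\ G\in[3\beta_0,4\beta_0]\}$ and shift $\theta_j$ by $-3\varepsilon/\beta_0$. By (5) and (6), the block contributes at least $c(m/\beta_0)^{1/3}$.

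If $m\beta_0^2<1$, put $\varepsilon=1/(2\sqrt m)$, so that $\beta_0/2<\varepsilon\le s$. Give the risky arms the constant context $-\varepsilon e_j$. Take $E=\{G\in[3\beta_0,4\beta_0],\ \theta_j-G/\varepsilon\in[1,2]\}$ and shift $\theta_j$ by $-3$. Since $0\le G/\varepsilon\le8$ on $E$, we have $\mathbb P(E)\ge c$. Here $W=T$, and the block contributes at least $c\sqrt m$.

Summing over the blocks gives
$$R(n)\ge c\min\{\sqrt{dn},\ d^{2/3}(n/\sigma_0)^{1/3}\}.\tag{7}$$

**Arm effects.** Assume $n\sigma_0^2\ge2$. Use $J=\min\{K-1,\lfloor n\sigma_0^2/2\rfloor\}$ blocks of $m=\lfloor n/J\rfloor\ge\sigma_0^{-2}$ rounds, with sweeps of scale $\sigma_0$. In block $j$, the only risky arm is $j$, and it has context $-\chi_qe_1$. Arm $K$ has context $0$, and all other arms have context $-se_1$. Let $T$ be block $j$, and let $E$ be the event
$$\theta_1\in[1,2],\quad v_K\in[0,\sigma_0],\quad v_j-v_K\in[3\sigma_0,4\sigma_0],\quad v_i\le s\ \text{ for }i\notin\{j,K\}.$$
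Since $s\ge C_0\sigma_0\sqrt{\log K}$, we have $\mathbb P(E)\ge c$. On $E$, arm $K$ is the best safe arm, so (6) applies with $v_j-v_K$ in the role of $G$. Shift $v_j$ by $3\varepsilon\le3\sigma_0$.

In earlier blocks, each pull of arm $j$ costs at least $s-4\sigma_0\ge\varepsilon$. So $D\le\frac92\varepsilon R^{(j)}(\gamma)$, where $R^{(j)}(\gamma)$ is the expected regret from all pulls of arm $j$. For each $\gamma\in E$, either $R^{(j)}(\gamma)\ge2/(9\varepsilon)$ or Lemma 4 applies. One of these alternatives holds on a set of probability at least $\mathbb P(E)/2$. Hence $\mathbb E[R^{(j)}(\gamma)+R_T(\gamma)]\ge c/\varepsilon$. Summing over $j$ counts each round at most twice, so
$$R(n)\ge cJ(m/\sigma_0)^{1/3}\ge c\min\{\sigma_0n,\ K^{2/3}(n/\sigma_0)^{1/3}\}.\tag{8}$$

**Combining the bounds.** If $n\sigma_0^2\le2d$, then (7) is at least $c\sqrt{dn}\ge c(\sqrt{dn}+\sigma_0n)$. Otherwise $\sqrt{dn}\le\sigma_0n$, and the larger of (7) and (8) is at least $c\min\{\sigma_0n,\ (d+K)^{2/3}(n/\sigma_0)^{1/3}\}$. ∎

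### A.3 Proof of Theorem 2(b)

If $n\sigma_0^2<2$, the claim follows from (7). Otherwise, give all arms the context $se_1$ in the first $m=\lceil n/2\rceil$ rounds. If arm $i$ is pulled $n_i$ times in these rounds, the posterior variance of $\theta_1$ becomes the reciprocal of
$$1+\sum_i\frac{s^2n_i}{1+n_i\sigma_0^2}\ge1+\frac{s^2m}{1+m\sigma_0^2}\ge2.$$
In each later round $t$, the posterior mean $\hat\theta_1$ therefore has $\mathbb E\hat\theta_1^2\ge1/2$. By Jensen's inequality, $\mathbb E\hat\theta_1^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\hat\theta_1|\ge1/2)\ge1/48$.

Let $j(t)$ cycle through $\{2,\dots,d\}$ in the later rounds, and put $\varepsilon=\sqrt{d/n}/C_0\le s/C_0$. If $d=1$, omit all terms involving $\varepsilon$. Let $y_i$ be the posterior mean of $v_i+\mathbf 1\{i=1\}\varepsilon\theta_{j(t)}$. By Jensen's inequality,
$$\mathbb E\max_i|y_i|\le\sigma_0\sqrt{2\log(2K)}+\varepsilon\le3s/C_0.$$
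For large $C_0$, the event $\{|\hat\theta_1|\ge1/2,\ \max_i|y_i|\le s/4\}$ thus has probability at least $1/96$. On this event, set
$$x_{i,t}=-(y_i/\hat\theta_1)e_1+\mathbf 1\{i=1\}\varepsilon e_{j(t)},$$
which has norm at most $s$. Otherwise, use zero contexts.

On this event, all arms have posterior mean zero. So the conditional regret of any policy is $\mathbb E[\max_i\mu_{i,t}\mid H_t]$. This is at least $(2\pi)^{-1/2}\|z_{i,t}-z_{i',t}\|_{\Sigma_t}$ for any two arms $i,i'$. By Cauchy–Schwarz, $\|u\|_{\Sigma_t}^2\ge u_k^2/(V_t)_{kk}$ for every vector $u$ and coordinate $k$.

Apply this twice. The coordinate of the least pulled arm gives variance at least $\sigma_0^2/(1+n\sigma_0^2/K)$. Coordinate $j(t)$ is used at most $2n/d$ times, so with $i=1$ it gives variance at least $\varepsilon^2/2$. Summing over the later rounds,
$$R(n)\ge c\big(\sqrt{dn}+\min\{\sigma_0n,\sqrt{Kn}\}\big).$$
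This also holds for $d=1$, because the minimum is at least $\sqrt n$. The claim follows. ∎

### A.4 Proof of Theorem 3(b)

Let $S(\gamma)=\mathbb E_\gamma\sum_t\Delta_t^2$. By Lemma 2 and (1), each of the three algorithms has $\mathbb ES=O(\ell^2)$. We use no other property of the algorithms.

Let $A_k=\ell^{3^k}$ for $k\ge1$, and let $J$ be the largest $k$ with $A_k\le n^{1/4}$. For large $n$, we have $c\log\ell\le J\le\log\ell$. Use $d-1$ blocks, indexed by $j=2,\dots,d$. Each consists of $m=\lfloor n/((d-1)J)\rfloor$ steps. Each step consists of $J$ rounds, one for each *level* $k\in[J]$.

Take $G$ and $\beta_0$ from Lemma 5, and a sweep of length $m$ and scale $\beta_0$. At step $q$ and level $k$ of block $j$, the risky arms $i\le K/2$ have context $-\chi_qe_1-\varepsilon A_ke_j$. The safe arms have context $0$. For large $n$, we have $2\varepsilon A_J\le\beta_0$, so these contexts have norm at most $s$. The best safe mean minus the best risky mean is
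$$g_{q,k}=\chi_q\theta_1+\varepsilon A_k\theta_j-G.$$

Fix $j$ and $k$, and let $T$ be the rounds of level $k$ in block $j$. Let
$$E=\{\theta_1,\theta_j\in[1,2],\ G\in[3\beta_0,4\beta_0],\ S(\gamma)\le\ell^3\}.$$
By Markov's inequality, $\mathbb P(E)\ge c$ for large $n$. Shift $\theta_j$ by $-3/A_k$. Condition 2 of Lemma 4 is immediate, and condition 1 follows from (6).

It remains to bound $D$. Only risky pulls in block $j$ contribute, and a pull at level $l\ne k$ contributes $\frac92\varepsilon^2A_l^2/A_k^2$. Every step up to round $\max W$ has $g_{q,k}\ge\varepsilon$. There are two cases.

- Suppose that $l>k$, or that $l<k$ and $g_{q,k}\ge3\varepsilon A_k$. Then the pull costs at least $g_{q,l}\ge\varepsilon A_l/2$. These pulls contribute at most $18S(\gamma)/A_k^2\le18\ell^{-3}$ in total.
- Suppose that $l<k$ and $\varepsilon\le g_{q,k}<3\varepsilon A_k$. There are at most $A_k/\varepsilon^2$ such steps. They contribute at most $\frac92\sum_{l<k}A_l^2/A_k\le9\ell^{-3}$, because $A_k=A_{k-1}^3$.

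Thus $D\le1$ for large $n$. Summing (5) over the $(d-1)J$ disjoint sets $T$ gives
$$R(n)\ge c(d-1)J(m/\beta_0)^{1/3}\ge c\,\Upsilon(n).\qquad∎$$

For arbitrary fixed $s,\sigma_0>0$, replace $\beta_0$ by $s/7$, both here and in the first construction of Appendix A.2. The event $G\in[3s/7,4s/7]$ has a positive probability that does not depend on $n$. This gives the two lower bounds stated at the end of Section 6.1, with constants that depend on the parameters.

## B Refined Analysis of LinTS

In this appendix, $O(\cdot)$ and "large $n$" may depend on $d,K,s,\sigma_0$, but not on the contexts. In particular, $\Gamma$ and $\mathcal V$ are $O(\ell)$. We improve the bound $N(a)\le4\mathcal V/a^2$ at the scales that matter.

**Proposition 6.** *For oblivious contexts, large $n$, and all $a\in[n^{-1/3},n^{-1/3}\ell^2]$, LinTS has $N(a)\le Cd\log\ell/a^2$.*

*Proof of Theorem 3(a).* Apply Lemma 3 with $\varepsilon=(d\log\ell/(\kappa n))^{1/3}$ and $\zeta_k^2=8(k+1)\log16$. Since $\nu(y)\le\kappa y+O(y^2)$, the terms involving $\nu$ sum to at most $C\kappa n\varepsilon^2+O(n\varepsilon^3)$.

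For large $n$, every $y_k/\zeta_k$ is at least $n^{-1/3}$. The terms with $y_k/\zeta_k\le n^{-1/3}\ell^2$ contribute at most $Cd\log\ell/\varepsilon$, by Proposition 6. The other terms have $2^k\ge\ell^{3/2}$. By $N(a)=O(\ell/a^2)$, they contribute
$$O(\ell/\varepsilon)\sum_{k:\,2^k\ge\ell^{3/2}}(k+1)2^{-k}=o(1/\varepsilon).$$
The total is at most $C\,\Upsilon(n)$ for large $n$. ∎

We prove the proposition in three steps. We first reduce it to counting randomly selected near-ties. We then show that an earlier near-tie has usually been learned very accurately before a different one occurs. Last, we count with a determinant argument. Throughout, $n$ is large and
$$A_k=\ell^{32\cdot2^k}\ \ (k\ge0),\qquad b=a\ell,\qquad\rho=\ell^{-7}.$$

### B.1 Reduction to Counting Centers

A *comparison* is a triple $q=(t,i,j)$ with $i<j$, and its vector is $u_q=z_{i,t}-z_{j,t}$. Let $\Pi$ be the projection onto the first $d$ coordinates. If $\|u_q-u_{q'}\|<\sigma_0$, then $q$ and $q'$ involve the same two arms, so $u_q-u_{q'}$ lies in the range of $\Pi$.

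Let $p_{i,t}=\mathbb P(I_t=i\mid H_t)$, and give $q$ the *weight* $\pi_q=2p_{i,t}p_{j,t}\mathbf 1\{\tau_{i,t}\le1,\tau_{j,t}\le1\}$. Since $I_t$ and $I_t^*$ are i.i.d. given $H_t$, and $\sum_t\mathbb P(\tau_t>1)\le\mathcal V$,
$$N(a)\le\mathbb E\sum_q\pi_q\mathbf 1\{\|u_q\|_{\Sigma_t}>a\}+2\mathcal V.\tag{9}$$
For every positive semi-definite $M$,
$$\sum_{q\text{ in round }t}\pi_q\|u_q\|_M^2\le4\sum_ip_{i,t}\|z_{i,t}\|_M^2\mathbf 1\{\tau_{i,t}\le1\}.\tag{10}$$

Put $Q=36A_0^2$ and $\Lambda_t=(V_t+Q\Pi)^{-1}\preceq\Sigma_t$. Call $q$ *open* if $\|u_q\|_{\Lambda_t}>a/2$.

**Comparisons that are not open.** If such a comparison is counted in (9), then $\|u_q\|^2_{\Sigma_t-\Lambda_t}\ge3a^2/4$. For $0\le x'\le x\le1$, we have $x-x'\le2\log\frac{1+x}{1+x'}$. Telescoping the determinants gives
$$\sum_t\|z_t\|^2_{\Sigma_t-\Lambda_t}\mathbf 1\{\tau_t\le1\}\le2\log\frac{\det V_{n+1}\,\det(I+Q\Pi)}{\det(V_{n+1}+Q\Pi)}\le2d\log(1+Q).$$
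By (10), these comparisons contribute at most $Cd\log\ell/a^2$ to (9).

**Open comparisons.** In each round, use fresh independent randomness to *mark* at most one open comparison, choosing $q$ with probability $a^2\pi_q$. The marks exist only in the analysis. Let $\mathcal F_t$ be generated by $H_t$ and the marks before round $t$. The law of $I_t$ given $\mathcal F_t$ is still $(p_{i,t})_i$.

We define *centers* recursively. A center $q'$ *covers* an open comparison $q$ of a later round if $\|u_q-u_{q'}\|\le aA_0$. A marked comparison that is not covered becomes a center. Let $J$ be the number of centers. The uncovered open comparisons have expected total weight $\mathbb EJ/a^2$.

Now fix a center with vector $u$, and let $\phi_t=\|u\|_{\Lambda_t}^2$, which is nonincreasing in $t$. If the center covers $q$ in round $t$, then $\|u_q-u\|_{\Lambda_t}\le aA_0/\sqrt Q=a/6$, because $aA_0<\sigma_0$. It follows that $\phi_t\ge a^2/9$ and $u^\top\Lambda_tu_q\ge\phi_t/2$. When $\tau_t\le1$, the Sherman–Morrison formula gives
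$$\phi_{t+1}\ge\frac{\phi_t}2,\qquad\frac1{\phi_{t+1}}-\frac1{\phi_t}\ge\frac{(u^\top\Lambda_tz_t)^2}{2\phi_t^2}.$$
Apply (10) with $M=\Lambda_tuu^\top\Lambda_t/\phi_t^2$. The weight covered by this center in round $t$ is at most
$$32\,\mathbb E\Big[\Big(\frac1{\phi_{t+1}}-\frac1{\phi_t}\Big)\mathbf 1\{\tau_t\le1,\ \phi_t\ge a^2/9\}\,\Big|\,\mathcal F_t\Big].$$
On every run, the increments inside this expectation sum to at most $18/a^2$. So the covered comparisons have expected total weight at most $576\,\mathbb EJ/a^2$. Since $a^2\mathcal V\to0$, we conclude that
$$a^2N(a)\le Cd\log\ell+577\,\mathbb EJ.\tag{11}$$

### B.2 Information from Optimal Arms

Call $q=(t,i,j)$ *tight* if $|u_q^\top\gamma|\le b$ and every other arm has mean at most $\min\{\mu_{i,t},\mu_{j,t}\}-\rho$. For $q$ in round $t$ and $r>0$, let
$$V_t^*=I+\sum_{t'<t}z_{I_{t'}^*,t'}z_{I_{t'}^*,t'}^\top,\qquad F_{q,r}=\sum_{q'}\|u_{q'}\|^2_{(V_t^*)^{-1}}.$$
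The last sum is over the tight comparisons $q'$ before round $t$ with $\|u_{q'}-u_q\|\ge r$. Because the contexts are oblivious, tightness, $V_t^*$, and $F_{q,r}$ depend on $\gamma$ alone.

**Lemma 7.** *For every $q$ and $r>0$,*
$$\mathbb E\big[\mathbf 1\{|u_q^\top\gamma|\le b\}\min\{1,F_{q,r}\}\big]=O\Big(\frac{b^2\ell}{r\rho}\Big).$$

*Proof.* Let $\|u_{q'}-u_q\|\ge r$. We first check that $\|u_{q'}-xu_q\|\ge\sigma_0r/(4\sigma_{\max})$ for all real $x$. If the two pairs of arms differ, the left side is at least $\sigma_0$, while $r\le4\sigma_{\max}$. If they agree, the left side is at least both $\sqrt2\sigma_0|1-x|$ and $r-2\sigma_{\max}|1-x|$, which again suffices.

Fix an orthonormal basis of $u_q^\perp$. By the above, each such $q'$ has a basis vector $g$ with
$$|u_{q'}^\top g|\ge r':=\frac{\sigma_0r}{4\sigma_{\max}\sqrt{d+K}}.$$
It therefore suffices to fix $g$ and bound the part $F^g$ of $F_{q,r}$ that comes from these $q'$. From now on we consider only them.

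Write $\gamma=\gamma_0+xg$, where $\gamma_0\perp g$ and $x$ is an independent standard normal. The event $|u_q^\top\gamma|\le b$ depends only on $\gamma_0$ and has probability $O(b)$. Fix $\gamma_0$, and cut the $x$-axis into intervals of length $\rho/(4\sigma_{\max})$.

Consider one interval $S$ and the comparisons $q'$ that are tight somewhere in $S$. Differences of means vary by at most $\rho/2$ on $S$. So the arms of each such $q'$ are the two best arms of its round throughout $S$, and each round has at most one such $q'$. Let $x_{q'}\in\mathbb R$ be the point where the two arms tie. Let $z_{q'}^+$ be the feature vector of the better one for $x>x_{q'}$, and let $z_{q'}^-$ be that of the other. Define the nondecreasing matrix function
$$P(x)=I+\sum_{q':\,x_{q'}<x}z_{q'}^+(z_{q'}^+)^\top.$$
For $x\in S$, every arm in this sum is optimal in its round, so $P(x)\preceq V_t^*$.

If $q'$ is tight at $x$, then $|x-x_{q'}|\le h:=b/r'$. Also, $\min\{1,\operatorname{tr}X\}\le2\log\det(I+X)$ for positive semi-definite $X$. Hence for almost every $x\in S$,
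$$\begin{aligned}\min\Big\{1,\sum_{q'\text{ tight at }x}\|z_{q'}^+\|^2_{(V_t^*)^{-1}}\Big\}&\le\min\Big\{1,\operatorname{tr}\big[P(x-h)^{-1}\big(P(x+h)-P(x-h)\big)\big]\Big\}\\&\le2\log\det P(x+h)-2\log\det P(x-h).\end{aligned}$$
The last expression is nonnegative, and its integral over $\mathbb R$ is $4h\log\det P(\infty)\le4h\Gamma$. Reversing the axis gives the same bound for $z_{q'}^-$. Since $u_{q'}=\pm(z_{q'}^+-z_{q'}^-)$, we obtain $\int_S\min\{1,F^g\}\,dx=O(h\ell)$.

The maxima of the normal density over the intervals $S$ sum to $O(1/\rho)$. Thus $\mathbb E[\min\{1,F^g\}\mid\gamma_0]=O(b\ell/(r\rho))$, and the lemma follows. ∎

Let $\hat F_{q,r}$ be the part of $F_{q,r}$ that comes from marked $q'$. Call a marked comparison $q$ *good* if it is tight and
$$\hat F_{q,aA_k}\le a^2A_k^{-1/2}\quad\text{for all }k\ge0.\tag{12}$$

**Lemma 8.** *The expected number of marked comparisons that are not good is $O(1)$.*

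*Proof.* Let $I_t'$ be an independent copy of $I_t$ given $H_t$ and $\gamma$. The expected number of marks that are not tight is at most
$$a^2\sum_t\mathbb P(I_t\ne I_t'\text{ and their comparison is not tight}).$$
This event can happen in two ways. First, one of the two arms may have regret above $b$. By Lemma 2 with $\delta=1/n$ and Markov's inequality, these probabilities sum to $O(\ell^2/b^2)$. Otherwise, the two means are within $b$ of each other, and a third mean is within $b+\rho$ of both. By (4) and $b\le\rho$, this has probability $O(b\rho)$ in each round. Since $na^3\le\ell^6$, the total is $O(a^2\ell^2/b^2+na^2b\rho)=O(1)$.

Next, condition on $\gamma$ and the whole run. The marks are then independent across rounds, and each comparison is marked with probability at most $a^2$. By Markov's inequality, $q$ is marked and violates (12) at index $k$ with probability at most $a^2A_k^{1/2}\min\{1,F_{q,aA_k}\}$. By Lemma 7, the expected number of tight marks that violate (12) is at most
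$$\sum_{k\ge0}nK^2a^2A_k^{1/2}\,O\Big(\frac{b^2\ell}{aA_k\rho}\Big)=O\Big(\ell^{16}\sum_{k\ge0}A_k^{-1/2}\Big)=O(1).\qquad∎$$

### B.3 Upper Bound on the Number of Centers

Let $Z$ be the number of marks. An open comparison has $a^2\le4\|u_q\|_{\Sigma_t}^2$. So by (10) and (1), the expected number of marks from round $t$ onward, given $\mathcal F_t$, is at most $16\mathcal V$. It follows that $\mathbb EZ=O(\ell)$ and $\mathbb EZ^2\le16\mathcal V+2(16\mathcal V)^2=O(\ell^2)$.

Let $Y=1+\sum_t\tau_{I_t^*,t}^2$. Since $I_t^*$ and $I_t$ have the same conditional law, $\mathbb EY\le1+\mathcal V$. We have $zz^\top\preceq\|z\|^2_{\Sigma_t}V_t$ for every $z$, and $\Sigma_t$ is nonincreasing. Hence $V_t^*\preceq YV_t$ for all $t$.

The event $\mathcal E=\{Z\le\ell^3,\ Y\le\ell^3\}$ fails with probability $O(\ell^{-2})$. By Cauchy–Schwarz and $J\le Z$, we get $\mathbb E[J\mathbf 1_{\mathcal E^c}]=O(1)$. By Lemma 8, it remains to count the good centers on $\mathcal E$.

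We measure distances between comparisons by their vectors. The good centers that are at distance at least $\sigma_0$ from all earlier good centers form a $\sigma_0$-separated subset of a ball of radius $2\sigma_{\max}$. So there are $O(1)$ of them. For any other good center $q$, let $q^-$ be the nearest earlier good center. Their distance lies in $(aA_0,\sigma_0)$. Put $q$ in class $k$ if this distance lies in $[aA_k,aA_{k+1})$. A nonempty class has $A_k\le\sigma_0/a\le n$, so there are at most $1+\log_2\ell$ of them.

Fix a class $k$, write $A=A_k$, and list its members $q_1,\dots,q_m$ in time order. Then $m\le\ell^3$. The vectors $w_j=(u_{q_j}-u_{q_j^-})/a$ lie in the range of $\Pi$ and have norm at most $A^2$.

Let $t$ be the round of $q_j$. Every earlier good center $q'$ is marked, tight, and at distance at least $aA$ from $q_j$. So (12) and $V_t^*\preceq\ell^3V_t$ give $\|u_{q'}\|_{\Sigma_t}^2\le\ell^3a^2A^{-1/2}$. On the other hand, $\|u_{q_j}\|_{\Sigma_t}>a/2$ because $q_j$ is open. Since $A\ge\ell^{32}$,
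$$\|w_j\|_{\Sigma_t}\ge\frac14,\qquad\sum_{l<j}\|w_l\|_{\Sigma_t}^2\le4\ell^6A^{-1/2}\le A^{-1/4}.$$
Define $P_j=I+A^{1/4}\sum_{l<j}w_lw_l^\top$. The second inequality gives $P_j\preceq2V_t$. The first then gives $\|w_j\|_{P_j^{-1}}^2\ge1/32$. Therefore
$$A^{m/5}\le\big(1+A^{1/4}/32\big)^m\le\det P_{m+1}\le\big(1+\ell^3A^{17/4}\big)^d\le A^{5d},$$
and so $m\le25d$.

Summing over the classes gives $\mathbb EJ\le25d(1+\log_2\ell)+O(1)$. Substituting this into (11) proves Proposition 6. ∎
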